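# WHEN THE UNICAST DECENTRALIZED ALGORITHM NEEDS AVERAGING: SHARP THRESHOLDS FOR REGULAR STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Iiduka's unicast algorithm, users on a ring apply in turn the resolvents of private strictly monotone operators over private bounded closed convex sets. Weighted averages of the iterates are known to converge weakly to the solution. For regularly decreasing, nonsummable step sizes $\alpha_n$, we determine when the iterates themselves are guaranteed to do so. For general hemicontinuous operators, the condition is $\sum\alpha_n^2=\infty$. For affine operators, it is $\sum 1/(n^2\alpha_n\log\log n)<\infty$. Necessity is proved by two-user examples in an infinite-dimensional Hilbert space. In particular, for the steps $(\log n)/n$ there is a strictly monotone affine problem on which the iterates have no weak limit, whatever the initial point.

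*Mathematics Subject Classification.* 47H05, 47J25, 65K15.
*Key words and phrases.* Strictly monotone operator, resolvent, decentralized algorithm, weak convergence, counterexample, Hilbert's inequality.

## 1. Introduction

When several users share a network resource and nobody collects their data, the allocation has to be found by passing messages. Let $H$ be a real Hilbert space and let $I:=\{1,\dots,K\}$ be the set of users. Iiduka [11] studied the following model, which covers the maximization of a sum of strictly concave differentiable utilities.

**Problem 1.1** (Centralized variational inequality). For $i\in I$, let $A^{(i)}\colon H\to H$ be strictly monotone and hemicontinuous, and let $C^{(i)}\subset H$ be bounded, closed, and convex, with $C:=\bigcap_iC^{(i)}\neq\emptyset$. Find $x^*\in C$ such that
$$\Big\langle \sum_{i\in I}A^{(i)}x^*,\,w-x^*\Big\rangle\ge0\qquad(w\in C).$$

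His method sends one vector around the ring.

**Algorithm 1.2** (Unicast decentralized algorithm [11]).

Step 0. Choose $x_0\in C^{(K)}$ and set $n:=1$.

Step 1. Put $x_n^{(0)}:=x_{n-1}$. For $i=1,\dots,K$, user $i$ solves
$$x_n^{(i)}=P_{C^{(i)}}\big(x_n^{(i-1)}-\alpha_nA^{(i)}x_n^{(i)}\big)$$
and passes the result on. Here $P_{C^{(i)}}$ is the metric projection.

Step 2. Put $x_n:=x_n^{(K)}$, increase $n$ by one, and return to Step 1.

We have renumbered the users so that user 1 of [11] acts last. Our $x_0$ is the output of that user's preliminary step, which can be any point of its feasible set.

By [11, Theorem 3.6], the averages $\sum_{k\le n}\alpha_kx_k^{(i)}/\sum_{k\le n}\alpha_k$ converge weakly to $x^*$ whenever $\alpha_n\downarrow0$ and $\sum\alpha_n=\infty$. No constraint qualification is needed. The theorem uses both averaging and strict monotonicity. The usual reason for averaging is a rotation of the plane, which strict monotonicity already excludes. One may therefore hope to improve the theorem by removing the averages.

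Earlier results do not decide this. For one operator, Brézis and Lions [6] proved weak convergence of the iterates when $\sum\alpha_n^2=\infty$. Nonsummability is enough under Bruck's demipositivity condition [7]; see the survey [14]. Passty's splitting theorem [13] is ergodic. The penalization results [1, 2] assume a summability condition tied to the constraints and are ergodic for general monotone operators, with nonergodic versions for subdifferentials and strongly monotone operators. The last-iterate bounds in [8] concern convex minimization. The examples in [5, 10] obstruct norm convergence, but their iterates converge weakly.

We answer the question for the regular step sizes of Assumption 3.1, which include all the sequences $(n+1)^{-\rho}$, $0<\rho\le1$, suggested in [11].

| Operators in Problem 1.1 | The iterates always converge weakly if and only if |
|---|---|
| arbitrary | $\sum\alpha_n^2=\infty$ |
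| affine | $\sum 1/(n^2\alpha_n\log\log n)<\infty$ |

The main contribution is the pair of counterexamples. Without a constraint qualification, two users can disagree by an amount of order $(\alpha_n/\log\log n)^{1/2}$, and each reduction of the step size can turn part of this disagreement into oscillation. Hilbert's inequality shows that, on average, the disagreement cannot be of larger order. This is why the second threshold is exact.

Building a convex set around a prescribed curve is an idea we take from Hundal [10]. Testing a triangular pattern against the Hilbert matrix goes back to Kwapień and Pełczyński [12]. Our convergence proof also adapts the monotonicity of proximal velocities [6] and the use of asymptotically isometric orbits in nonlinear ergodic theory [3].

Section 2 collects the tools. Section 3 contains the counterexamples and the matching convergence theorem. Section 4 treats concrete step sizes and utility functions, and Section 5 summarizes.

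## 2. Mathematical preliminaries

We write $\rightharpoonup$ for weak convergence and $N_D$ for the normal cone of $D$. The notation $a\lesssim b$ means that $a$ is at most a constant multiple of $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Derivatives of locally Lipschitz functions are understood almost everywhere.

**2.1. Monotone Operators and Resolvents.** We use the following standard facts [4, 15].

**Proposition 2.1.**

(i) *Problem 1.1 has exactly one solution. It is the only $x\in C$ with $\langle\sum_iA^{(i)}w,x-w\rangle\le0$ for all $w\in C$.*

(ii) *The resolvent $J_n^{(i)}:=(\mathrm{Id}+\alpha_n(A^{(i)}+N_{C^{(i)}}))^{-1}$ is nonexpansive on $H$, and $x_n^{(i)}=J_n^{(i)}x_n^{(i-1)}$.*

(iii) *A monotone operator $H\to H$ is locally bounded. If it is maximal, it is hemicontinuous.*

(iv) *If $T$ is maximal monotone and the interior of a closed ball $\mathbb B$ meets its domain, then $T+N_{\mathbb B}$ is maximal monotone and surjective.*

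**2.2. A Demipositivity Property.** We say that $A\colon H\to H$ has *property* (P) if
$$u_k\rightharpoonup u\ \text{ and }\ \langle Au_k-Aw,u_k-w\rangle\to0\quad\Longrightarrow\quad u=w.$$
This is a variant of the condition in [7]. Strictly monotone affine operators have it, and so do gradients of strictly convex Fréchet differentiable functions $f$. In both cases $\langle Au-Aw,u-w\rangle$ dominates a nonnegative continuous convex function of $u$ that vanishes only at $w$. In the first case this function is the expression itself. In the second it is $f(u)-f(w)-\langle\nabla f(w),u-w\rangle$.

**2.3. Hilbert's Inequality.** For finite families $(a_j)$, $(b_k)$ in a Hilbert space,
$$\Big|\sum_{j\ne k}\frac{\langle a_j,b_k\rangle}{k-j}\Big|\le\pi\Big(\sum_j\|a_j\|^2\Big)^{1/2}\Big(\sum_k\|b_k\|^2\Big)^{1/2}.\tag{2.1}$$
The scalar case is classical [9, Chapter VIII]. The general case follows by taking coordinates and using the Cauchy–Schwarz inequality.

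## 3. Step-size thresholds for the unicast decentralized algorithm

**3.1. Assumptions and Notation.** Put $t_n:=\sum_{k=1}^n\alpha_k$ and $\lambda_n:=n\alpha_n$. The following is assumed from now on.

**Assumption 3.1** (Regular step sizes). The sequence $(\alpha_n)\subset(0,1]$ is nonincreasing, $t_n\to\infty$, $(\lambda_n)$ is eventually monotone, and
$$n\Big(\frac{\alpha_{n-1}}{\alpha_n}-1\Big)\to\rho\in(0,1].$$

It follows that $\alpha_n=n^{-\rho+o(1)}$ and $\alpha_{2n}/\alpha_n\to2^{-\rho}$. Define
$$\Sigma:=\sum_{n\ge3}\frac1{n^2\alpha_n\log\log n}.$$
If $\rho<1$, then $\Sigma<\infty$. Consequently $\Sigma$ and $\sum\alpha_n^2$ cannot both be infinite.

**3.2. Counterexamples and Convergence Analysis.**

**Theorem 3.2.** *Let Assumption 3.1 hold, let $K=2$, and let $H$ be separable and infinite-dimensional.*

(i) *If $\Sigma=\infty$, there is an instance of Problem 1.1 with continuous affine operators such that, for every initial point, $(x_n)$ does not converge weakly.*

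(ii) *If $\sum\alpha_n^2<\infty$, there are an instance of Problem 1.1 and an initial point for which $(x_n)$ does not converge weakly.*

Both ranges of step sizes are the largest possible.

**Theorem 3.3.** *Let Assumption 3.1 hold. Consider any instance of Problem 1.1 and any initial point. Then $x_n^{(i)}\rightharpoonup x^*$ for all $i\in I$ in each of the following cases:*

(i) *$\Sigma<\infty$, and at least one $A^{(i)}$ has property* (P);

(ii) *$\sum\alpha_n^2=\infty$.*

**3.3. Lemmas for Theorem 3.2.** We first construct a slowly moving trajectory whose normal-cone inequalities hold with room to spare. That room will be used to steer a second, fast component. Put $\eta(\theta):=1/\log\theta$ for $\theta\ge3$.

**Lemma 3.4.** *There exist a separable Hilbert space $Z$, a continuous affine strictly monotone $L\colon Z\to Z$, a curve $p\colon[3,\infty)\to Z$ with $p,p',p''$ bounded, and $M\ge1$ with the following property. For any 1-Lipschitz function $v\colon[3,\infty)\to[0,1/M]$, put*
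$$\Phi(\theta,\sigma):=\langle Lp(\theta)+v(\theta)p'(\theta),\,p(\sigma)-p(\theta)\rangle,\qquad\mu(\theta):=\partial_\sigma\Phi(\theta,\sigma)|_{\sigma=\theta}.$$
*Then, with $u:=\sigma-\theta$ and with $\eta,\mu$ evaluated at $\theta$,*

(i) *$\Phi\ge\eta\min\{u,1\}/M$ for $u\ge0$;*

(ii) *$\eta/M\le\mu\le M\eta$ and $|\mu'|\le M\eta$;*

(iii) *$\Phi\ge\mu u-M\eta u^2$ for all $\theta,\sigma\ge3$.*

*Proof.* Regard $Z_0:=L^2((0,\infty),e^{-\omega}d\omega/\omega;\mathbb C)\oplus\mathbb C$ as a real Hilbert space, and put
$$q(\theta):=\big(e^{\mathrm i\theta\omega}-1,\ 1+\mathrm i\arctan\theta\big).$$
The formula $\int_0^\infty(e^{\mathrm i\theta\omega}-1)e^{-\omega}d\omega/\omega=-\log(1-\mathrm i\theta)$ gives
$$\int_0^\infty(e^{\mathrm i\sigma\omega}-1)(e^{-\mathrm i\theta\omega}-1)\frac{e^{-\omega}}{\omega}d\omega=-\log(1-\mathrm iu)+\log(1-\mathrm i\sigma)+\log(1+\mathrm i\theta).$$
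Hence
$$\langle \mathrm iq(\theta),q(\sigma)\rangle=\arctan u,\qquad\|q(\theta)\|^2=\log(1+\theta^2)+O(1).$$
The quantities $\|q'\|$, $\|q''\|$, and $\langle q'(\theta),q(\sigma)\rangle$ are bounded, because differentiation supplies a factor $\omega$.

Let $\beta:=\sqrt\eta$, $Z:=Z_0\oplus\mathbb R$, and $p:=(\beta q,\eta)$. This curve is bounded. Since $|\beta'|+|\beta''|\lesssim\beta^3$, we have, with absolute constants,
$$\|p'\|+\|p''\|\lesssim\beta,\qquad|\langle p'(\theta),p(\sigma)\rangle|\lesssim\beta(\theta)(\beta(\theta)+\beta(\sigma)).$$

Choose unit vectors $f_j$ with dense span in $Z$ whose $L^2$-components have compact support in $(0,\infty)$. Then $|\langle p,f_j\rangle|\le C_j\beta$ for some $C_j\ge1$. Given $\varepsilon\in(0,1]$, choose $c_j>0$ with $\sum c_jC_j^2\le\varepsilon$, and define
$$D:=\sum_jc_j\langle\cdot,f_j\rangle f_j,\qquad L(z,s):=(\mathrm iz,-1)+D(z,s).$$
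Multiplication by $\mathrm i$ is skew and $D$ is positive definite, so $L$ is strictly monotone. With $R:=Dp+vp'$,
$$\Phi(\theta,\sigma)=\beta(\theta)\beta(\sigma)\arctan u+\eta(\theta)-\eta(\sigma)+\langle R(\theta),p(\sigma)-p(\theta)\rangle.\tag{3.1}$$
If $0\le v\le\varepsilon$ and $|v'|\le1$, then
$$\|R\|\lesssim\varepsilon\beta,\qquad\|R'\|\lesssim\beta,\qquad|\langle R(\theta),p(\sigma)\rangle|\lesssim\varepsilon\beta(\theta)(\beta(\theta)+\beta(\sigma)).$$

For $u\ge0$, put $b:=\beta(\sigma)/\beta(\theta)\in(0,1]$. The terms of (3.1) that do not involve $R$ add up to
$$\eta\,(b\arctan u+1-b^2)\ge\eta\,(b\arctan u+1-b)\ge\tfrac\pi4\eta\min\{u,1\}.$$
The remaining term is $O(\varepsilon\eta\min\{u,1\})$. Fix $\varepsilon$ so small that $\Phi\ge\frac12\eta\min\{u,1\}$. This gives (i) and the lower bound in (ii). The rest of (ii) follows from $\mu=\eta-\eta'+\langle R,p'\rangle$.

For (iii), note that $\eta(\sigma)\le(1+|u|)\eta(\theta)$. If $|u|\le1$, then $|\partial_\sigma^2\Phi|\lesssim\eta$ and Taylor's formula applies. If $|u|\ge1$, then $|\Phi|+|\mu u|\lesssim\eta|u|\le\eta u^2$. It remains to take $M\ge1/\varepsilon$ larger than all these constants. □

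We now match the speed of this curve to the step sizes. Let $a(t)$ and $\lambda(t)$ have affine logarithms on each $[t_{n-1},t_n]$, with
$$a(t_n)=\frac{\alpha_n}{1+\alpha_n},\qquad\lambda(t_n)=\lambda_n.$$
A dot denotes $d/dt$. Assumption 3.1 gives $\lambda\dot a/a\to-\rho$ and $\dot\lambda\to1-\rho$. In particular, $\lambda=O(t)$ and $\dot\lambda/(1+\lambda)\to0$. Fix $t_*$ such that
$$\Big|\frac{\lambda\dot a}a+\rho\Big|+\frac{|\dot\lambda|}{1+\lambda}\le\frac\rho{16}\qquad(t\ge t_*),\tag{3.2}$$
and set
$$\Lambda:=\frac{48M^4}\rho,\qquad v(t):=\frac1{\Lambda(1+\lambda(t))},\qquad\theta(t):=3+\int_{t_*}^tv.$$
Since $\theta(t)\to\infty$, we may regard functions of $\theta$ as functions of $t$, and conversely. We have $|dv/d\theta|=|\dot v|/v\le1/16$, so Lemma 3.4 applies. Also $v(s)/v(t)\in[1/2,2]$ for $|s-t|\le1$, and therefore
$$v(t)^2\min\{(s-t)^2,1\}\le4\,m(s,t),\qquad m(s,t):=\min\{(\theta(s)-\theta(t))^2,1\}.\tag{3.3}$$
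Moreover,
$$\int^\infty\eta v\,dt=\infty,\qquad\text{and}\qquad\int^\infty\eta v^2\,dt=\infty\ \text{ if }\Sigma=\infty.\tag{3.4}$$
The first integral is $\int d\theta/\log\theta$. If $\lambda$ is bounded, the second is comparable to the first. Otherwise $\lambda_n\to\infty$. As $\theta(t_n)\lesssim\log n$, the second integral over $[t_{n-1},t_n]$ is then at least a constant times $1/(n^2\alpha_n\log\log n)$.

**Lemma 3.5.** *There exist $\delta>0$ and a positive function $y$ on $[t_*,\infty)$ such that $y\to0$, $y^2/a$ is bounded, and*
$$\Phi(\theta(t),\theta(s))+\frac{y(t)}{a(t)}\big(y(s)-y(t)\big)\ge\delta\,\eta(t)\,m(s,t)\qquad(s,t\ge t_*).\tag{3.5}$$

*Proof.* Lemma 3.4(ii) gives $|\lambda\dot\mu/\mu|\le M^2/\Lambda\le\rho/16$. By (3.2), the logarithmic derivatives of $a\mu$ and of $f:=a\mu v\lambda$ both lie between $-9\rho/(8\lambda)$ and $-7\rho/(8\lambda)$. Since $f\to0$, integration shows that $Y(t):=\int_t^\infty a\mu v$ satisfies
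$$\tfrac78\rho Y\le f\le\tfrac98\rho Y.$$
Put $y:=\sqrt{2Y}$. Then $y\to0$, $y^2/a$ is bounded, and $-\lambda\dot y/y=f/(2Y)\le9\rho/16$.

The function $g:=-dy/d\theta=a\mu/y$ thus satisfies $\lambda\dot g/g\le-\rho/4$. Hence
$$\frac{d\log g}{d\theta}\le-\kappa,\qquad\kappa:=\frac{\rho\Lambda}4=12M^4.$$
Let $u:=\theta(s)-\theta(t)$. Integrating twice gives, for either sign of $u$,
$$\frac{y(t)}{a(t)}\big(y(s)-y(t)\big)\ge-\mu(t)\frac{1-e^{-\kappa u}}\kappa.$$
The function $u-(1-e^{-\kappa u})/\kappa$ is at least $\kappa u^2/3$ for $u\le1/\kappa$, and at least $u/3$ for $u\ge1/\kappa$. It is therefore at least $2M^2u^2$ for all $u\le u_0:=1/(6M^2)$. For such $u$, Lemma 3.4(ii) and (iii) bound the left side of (3.5) below by $M\eta u^2$. For $u\ge u_0$, Lemma 3.4(i) and (ii) bound it below by $\eta u_0/M-M\eta/\kappa=\eta/(12M^3)$. Take $\delta:=1/(12M^3)$. □

The next lemma makes the algorithm follow a prescribed curve.

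**Lemma 3.6.** *Suppose $\sum\alpha_n^2<\infty$. Let $B_1,B_2$ be strictly monotone operators on a Hilbert space $W$, with $B_1$ Lipschitz and $B_2$ hemicontinuous. Let $w,\nu\colon[t_*,\infty)\to W$ be bounded, with $\dot w$ bounded and Lipschitz. Put $r:=\dot w+B_1w+B_2w+\nu$ and assume*

(R1) *$\langle\nu(t),w(s)-w(t)\rangle\le\delta\,\eta(t)\,m(s,t)$ for all $s,t\ge t_*$;*

(R2) *$\sum_{t_n\ge t_*}\alpha_n\|r(t_n)\|<\infty$.*

*Then there are a two-user instance on $Z\oplus W\oplus\mathbb R^2$ and an initial point such that the $W$-component $w_n$ of $x_n$ satisfies $\|w_n-w(t_n)\|\le1/8$ for all large $n$. Each $A^{(i)}$ is the direct sum of $B_i$ and a continuous affine strictly monotone operator.*

*Proof.* On $X:=Z\oplus W$, put
$$\tilde B_i:=\tfrac12L\oplus B_i,\qquad\xi(t):=(p(\theta(t)),w(t)),\qquad\tilde\nu:=(-Lp-vp',\nu).$$
Then $\dot\xi$ is bounded and Lipschitz, and
$$\dot\xi+\tilde B_1\xi+\tilde B_2\xi+\tilde\nu=(0,r).\tag{3.6}$$
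For a constant $\Gamma>0$ to be chosen, define operators on $X\oplus\mathbb R\oplus\mathbb R$ by
$$A^{(1)}(\xi,y,\zeta):=(\tilde B_1\xi,y,\zeta),\qquad A^{(2)}(\xi,y,\zeta):=(\tilde B_2\xi,y,\zeta+\Gamma).$$
For $t_n\ge t_*$, put
$$\hat x_n:=(\xi(t_n),y(t_n),0),\qquad\hat\nu_n:=\Big(\tilde\nu(t_n),-\frac{y(t_n)}{a(t_n)},-\Gamma\Big),\qquad b_n:=\hat x_n+\alpha_n(A^{(2)}\hat x_n+\hat\nu_n).$$
By (3.5) and (R1),
$$\langle\hat\nu_n,\hat x_l-\hat x_n\rangle\le0\qquad\text{for all }l,n.\tag{3.7}$$
The last two coordinates of $b_n$ vanish, and $(b_n)$ is bounded. By (3.6) and the Lipschitz continuity of $\dot\xi$ and $\tilde B_1$,
$$\varepsilon_n:=\big\|b_n+\alpha_nA^{(1)}b_n+(0,y(t_{n-1}),0)-\hat x_{n-1}\big\|\lesssim\alpha_n^2+\alpha_n\|r(t_n)\|.$$
These numbers are summable and do not depend on $\Gamma$. Choose $N$ with $t_N\ge t_*$ and $y(t_N)+\sum_{n>N}\varepsilon_n\le1/16$.

We build the first $N$ rounds backward. Put $x_N:=(\xi(t_N),0,1/16)$ and
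$$x_n^{(1)}:=x_n+\alpha_nA^{(2)}x_n,\qquad x_{n-1}:=x_n^{(1)}+\alpha_nA^{(1)}x_n^{(1)}\qquad(n=N,\dots,1).$$
These points have $y=0$ and $\zeta\ge1/16$, and their $X$-components do not depend on $\Gamma$. Since $\xi$, $\tilde\nu$, and $y^2/a$ are bounded, we can fix $\Gamma$ so large that
$$\langle\hat\nu_n,x_l-\hat x_n\rangle\le0\qquad(l\le N<n).\tag{3.8}$$
Let $C^{(2)}$ be the closed convex hull of $x_0,\dots,x_N$ and the points $\hat x_n$, $n>N$. Let $C^{(1)}$ be a closed ball of the hyperplane $\{y=0\}$ containing the backward points and all the $b_n$. Both sets are bounded and contain $x_0$. Started at $x_0$, the algorithm reproduces $x_1,\dots,x_N$.

For $n>N$, (3.7) and (3.8) give $\hat\nu_n\in N_{C^{(2)}}(\hat x_n)$, so $\hat x_n=J_n^{(2)}b_n$. The vector $(0,y(t_{n-1}),0)$ is normal to $C^{(1)}$, so $\|b_n-J_n^{(1)}\hat x_{n-1}\|\le\varepsilon_n$. By nonexpansiveness,
$$\|x_n-\hat x_n\|\le\|x_N-\hat x_N\|+\sum_{l>N}\varepsilon_l\le\tfrac18\qquad(n\ge N).\qquad\square$$

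**Remark 3.7.** Condition (R2) holds if $[t_*,\infty)$ is divided into consecutive intervals and, on the $k$th interval, $\|r\|$ has a majorant whose supremum, integral, and Lipschitz constant are $O(2^{-k})$. Indeed, comparison with the integral shows that this interval contributes $O(2^{-k})(2+\sum\alpha_n^2)$.

**3.4. Proof of Theorem 3.2.** In both parts $\sum\alpha_n^2<\infty$. Put $\delta_k:=\delta_02^{-k}$ for $k\ge1$, where $\delta_0\in(0,1]$ will be small. The implied constants below do not depend on $k$ or $\delta_0$. The spaces we construct are separable and infinite-dimensional, so they can be identified with $H$.

*Proof of* (i). We slowly amplify a wave, let it pass a fixed direction, remove it, and repeat.

Let $W:=L^2([1,2];\mathbb C)$, regarded as a real space, and let $S$ be multiplication by $\mathrm i\omega$. Then $S$ is skew and $\|Sf\|\ge\|f\|$. The unit vectors $U(t):=e^{-\mathrm i\omega t}$ satisfy $\dot U+SU=0$.

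Choose unit vectors $f_j\in C_c^\infty(1,2)$ with dense real span and $\langle U(0),f_1\rangle\ge7/8$. Each $\langle U(\cdot),f_j\rangle$ is integrable on $\mathbb R$. We can therefore choose $c_j>0$ such that $D:=\sum c_j\langle\cdot,f_j\rangle f_j$ satisfies
$$\|D\|\le\tfrac12,\qquad\int_{\mathbb R}\|DU(t)\|\,dt\le\tfrac18.$$
Put $B:=S+D$ and $B_1=B_2:=B/2$.

Starting from $s_1:=t_*$, define
$$\phi_k(t):=\delta_k\int_{s_k}^t\eta v^2,\qquad\phi_k(T_k)=\frac\pi2,\qquad\phi_k(s_{k+1})=\pi.$$
The times $T_k$ and $s_{k+1}$ exist by (3.4), and $s_k\to\infty$. On $[s_k,s_{k+1}]$, put
$$U_k(t):=e^{-(t-s_k)B}U(s_k-T_k),\qquad\varrho:=\sin^2\phi_k,\qquad w:=\varrho\,U_k.$$
The energy identity and Duhamel's formula give
$$\|U_k\|\le1,\qquad\int_{s_k}^{s_{k+1}}\langle DU_k,U_k\rangle\le\tfrac12,\qquad\|U_k(t)-U(t-T_k)\|\le\tfrac18.\tag{3.9}$$
Both $\varrho$ and $\dot\varrho$ vanish at the endpoints. Thus $\dot w$ is bounded and Lipschitz on $[t_*,\infty)$, and $\dot w+Bw=\dot\varrho\,U_k$.

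Let $-\nu$ be the component of $\dot\varrho\,U_k$ orthogonal to $\dot w$. Then $\|\nu\|\le\delta_k\eta v^2$. By orthogonality, Taylor's formula, and the boundedness of $w$,
$$\langle\nu(t),w(s)-w(t)\rangle\lesssim\delta_k\,\eta(t)v(t)^2\min\{(s-t)^2,1\}.$$
In view of (3.3), (R1) holds for small $\delta_0$.

The residual $r$ is the component of $\dot\varrho\,U_k$ parallel to $\dot w$. Since $SU_k\perp U_k$, we have $\|\dot w\|\ge\varrho(\|SU_k\|-\|DU_k\|)\ge\varrho/3$. Hence, on $(s_k,s_{k+1})$,
$$\|r\|=\frac{|\dot\varrho|\,|\langle U_k,\dot w\rangle|}{\|\dot w\|}\le\frac{3\dot\varrho^2}\varrho+3|\dot\varrho|\langle DU_k,U_k\rangle\le12\dot\phi_k^2+3\delta_k\langle DU_k,U_k\rangle.$$
At the endpoints, $r=0$. Since $\int\dot\phi_k^2\le\pi\delta_k$, (3.9) and Remark 3.7 give (R2).

Apply Lemma 3.6. For large $k$, (3.9) gives $\langle w(t),f_1\rangle\ge1/2$ when $|t-T_k|\le1/16$, while $\|w(t)\|\le1/8$ when $|t-s_k|\le1/16$. Thus each of the sets
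$$\{n:\langle w_n,f_1\rangle\ge3/8\},\qquad\{n:\langle w_n,f_1\rangle\le1/4\}\tag{3.10}$$
has infinite total weight $\sum\alpha_n$.

Now let $(x_n')$ start from any initial point. Monotonicity gives
$$\|x_n-x_n'\|^2+2\alpha_n\langle A^{(2)}x_n-A^{(2)}x_n',x_n-x_n'\rangle\le\|x_{n-1}-x_{n-1}'\|^2.$$
Therefore $\sum\alpha_n\langle w_n-w_n',f_1\rangle^2<\infty$. By (3.10), a limit of $\langle w_n',f_1\rangle$ would be both at least $3/8$ and at most $1/4$. So $(x_n')$ does not converge weakly. □

*Proof of* (ii). The second integral in (3.4) may now be finite, so we cannot rely on amplification. Instead we construct strictly monotone operators through which pulses pass with summable loss.

*Step 1: a monotone field.* Define an even function $g$ and an odd function $b$ on $[-\pi,\pi]$ as follows.

| $\varphi$ | $[0,\frac\pi8]$ | $[\frac\pi8,\frac\pi4]$ | $[\frac\pi4,\frac{3\pi}4]$ | $[\frac{3\pi}4,\pi]$ |
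|---|---|---|---|---|
| $g$ | $\frac\pi8-\varphi$ | $0$ | $\sin(\varphi-\frac\pi4)$ | $1$ |
| $b$ | $2\varphi$ | $\frac\pi4$ | $\frac\pi4+\frac12\sin(2\varphi-\frac\pi2)$ | $\pi-\varphi$ |

The planar field $F_0(\varrho e^{\mathrm i\varphi}):=\varrho e^{\mathrm i\varphi}(g(\varphi)^2+\mathrm ib(\varphi))$ is Lipschitz and commutes with complex conjugation. In the polar frame, the symmetric part of its Jacobian is
$$\begin{pmatrix}g^2&gg'\\gg'&g^2+b'\end{pmatrix}.$$
This is positive semidefinite because $g^2+b'\ge(g')^2$. Thus $F_0$ is monotone.

Let $V$ have orthonormal basis $e_0,e_1,\dots$. Define $F\colon V\to V$ to act as $F_0$ on every plane containing $e_0$, with $\mathbb Re_0$ as the real axis. The conjugation symmetry makes this well defined.

Write two points as $x=c\,e_0+d\,e$ and $x'=c'e_0+d'e'$, with unit vectors $e,e'\perp e_0$. The expressions
$$\langle Fx-Fx',x-x'\rangle\qquad\text{and}\qquad\mathrm{Lip}(F_0)^2\|x-x'\|^2-\|Fx-Fx'\|^2$$
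are affine in $\langle e,e'\rangle$, and are nonnegative when it equals $\pm1$. Hence $F$ is monotone and Lipschitz. It is positively homogeneous, and it is strictly monotone on $\mathbb Re_0$. For $n_k(\varphi):=\cos\varphi\,e_0+\sin\varphi\,e_k$, $k\ge1$,
$$F(n_k(\varphi))=\tfrac\pi4n_k'(\varphi)\qquad(\pi/8\le\varphi\le\pi/4).\tag{3.11}$$

*Step 2: pulses.* Put $W:=L^2(\mathbb R;V)$, $W_0:=L^2(\mathbb R;\mathbb Re_0)$, and
$$\varphi(\omega):=\tfrac{3\pi}{16}-\tfrac18\arctan\omega,\qquad(\mathcal Ff)(\omega):=-\tfrac4\pi\varphi'(\omega)F(f(\omega)).$$
The operator $\mathcal F$ is Lipschitz and monotone on $W$, and strictly monotone on $W_0$. Let $\partial:=d/d\omega$.

Starting from $T_1:=t_*$, define $\phi_k(t):=\delta_k\int_{T_k}^t\eta v$ and $\phi_k(T_{k+1})=3$. This is possible by (3.4), and $T_{k+1}-T_k\ge6$. Fix a nonnegative $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\|\chi\|_2=1$, and set
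$$U_k(t)(\omega):=\chi(\omega-t+T_k)\,n_k(\varphi(\omega)).$$
By (3.11), $\dot U_k+\partial U_k+\mathcal FU_k=0$. Moreover $\langle U_k(t),U_k(s)\rangle=R(s-t)$, where $R$ is the autocorrelation of $\chi$. It is smooth, even, and supported in $(-1,1)$, with $R(0)=1$ and $R''(0)<0$.

*Step 3: the curve.* Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $\pi/2$ on $[2,3]$. On $[T_k,T_{k+1}]$, put $\psi:=\Psi(\phi_k)$ and
$$w:=\cos\psi\,U_k+\sin\psi\,U_{k+1},$$
$$w^\perp:=-\sin\psi\,U_k+\cos\psi\,U_{k+1},\qquad w^\flat:=\cos\psi\,\dot U_k+\sin\psi\,\dot U_{k+1}.$$
The curve $w$ equals $U_k$ near $T_k$, so $\dot w$ is bounded and Lipschitz. The two pulses have disjoint supports. Hence $\|w\|=1$ and, by homogeneity,
$$\dot w+\partial w+\mathcal Fw=\dot\psi\,w^\perp.$$
Define $\nu:=-\dot\psi\,w^\perp-\dot\psi^2w^\flat/R''(0)$. Note that $\dot\psi\lesssim\delta_k\eta v$ and $|\ddot\psi|\lesssim v$.

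To check (R1), we may assume $t\in[T_k,T_{k+1}]$ and $\dot\psi(t)\ne0$. Then $1<\phi_k(t)<2$. Since $\delta_k\eta\le1/2$ and $v\le1$, the point $t$ is at distance at least 2 from both endpoints, whether measured in $t$ or in $\theta$.

If $s\notin[T_k,T_{k+1}]$, then $m(s,t)=1$, and the left side of (R1) is at most $2\|\nu(t)\|\lesssim\delta_k\eta(t)$.

If $s=t+h\in[T_k,T_{k+1}]$, then pulses with different indices at the times $s$ and $t$ have disjoint supports. With $\Delta:=\psi(s)-\psi(t)$, we get
$$\langle\nu(t),w(s)-w(t)\rangle=-\dot\psi(t)R(h)\sin\Delta+\dot\psi(t)^2\frac{R'(h)}{R''(0)}\cos\Delta.$$
This function of $h$ vanishes for $|h|\ge1$. Its value and first derivative vanish at $0$, and its second derivative is $O(\delta_k\eta(t)v(t)^2)$ on $[-1,1]$. By (3.3), (R1) holds for small $\delta_0$, which we now fix.

*Step 4: strict monotonicity.* Choose a dense sequence $(f_j)$ in $W_0^\perp$, each term taking values in the span of finitely many basis vectors. The ball
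$$\mathbb B_j:=\{f\in W:\|f\|^2+2\langle f,f_j\rangle\le1\}$$
contains $0$, and it contains $w(t)$ for all $t$ beyond some $\tau_j\ge1$. Every $f\notin W_0$ lies outside some $\mathbb B_j$. Put
$$Q:=\sum_j\frac{2^{-j}}{\tau_j}(\mathrm{Id}-P_{\mathbb B_j}).$$
Then $Q$ is Lipschitz and monotone, and $\sum_n\alpha_n\|Qw(t_n)\|\le1$.

Each $\mathrm{Id}-P_{\mathbb B_j}$ is firmly nonexpansive and takes each nonzero value only once. Hence $\langle Qf-Qf',f-f'\rangle>0$ for $f\ne f'$, unless both lie in $W_0$. It follows that $B_1:=\frac12(\mathcal F+Q)$ is strictly monotone on $W$.

*Step 5: an everywhere defined substitute for $\partial$.* On $H^1(\mathbb R;V)$, the operator $\partial$ is skew-adjoint and so maximal monotone. Let $\mathbb B$ be a closed ball about $0$ containing every $\partial w(t)$, and put $T:=(\partial^{-1}+N_{\mathbb B})^{-1}$. By Proposition 2.1(iv), $T$ is maximal monotone with domain $W$.

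Suppose $c,c'\in Tf$. Write $f=z+d=z'+d'$, where $\partial z=c$, $\partial z'=c'$, $d\in N_{\mathbb B}(c)$, and $d'\in N_{\mathbb B}(c')$. Skewness gives $\langle c-c',d-d'\rangle=0$. If $c\ne c'$, strict convexity of the ball forces $d=d'=0$. But then $z=z'$ and $c=c'$. So $T$ is single-valued, and it is hemicontinuous by Proposition 2.1(iii). Also $Tw(t)=\partial w(t)$.

Put $B_2:=B_1+T$. The residual is $r=Qw-\dot\psi^2w^\flat/R''(0)$. Its second term is $O(\dot\phi_k^2)$, and $\int\dot\phi_k^2\le3\delta_k$. Step 4 and Remark 3.7 give (R2), so Lemma 3.6 applies. Finally,
$$\langle w(T_k),\chi e_0\rangle\ge1/\sqrt2,\qquad\langle w(T_k+1),\chi e_0\rangle=0.$$
Since $w$ is Lipschitz, $\alpha_n\to0$, and $\|w_n-w(t_n)\|\le1/8$ for large $n$, the sequence $\langle w_n,\chi e_0\rangle$ does not converge. □

**3.5. Lemmas and Proof of Theorem 3.3.** In both cases of the theorem, $\Sigma<\infty$, and we assume this throughout the subsection. It forces $(\lambda_n)$ to be eventually nondecreasing and to tend to infinity. Constants may now depend on the instance. Put
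$$a_n^i:=A^{(i)}x_n^{(i)},\qquad g_n^i:=\frac{x_n^{(i-1)}-x_n^{(i)}}{\alpha_n}\in a_n^i+N_{C^{(i)}}(x_n^{(i)}),$$
$$G_n^i:=\sum_{l\le i}g_n^l,\qquad G_n:=G_n^K,\qquad E_n:=\alpha_n\sum_i\|g_n^i\|^2.$$
Thus $x_n=x_{n-1}-\alpha_nG_n$, and $\alpha_nE_n$ measures the squared disagreement in round $n$.

The first lemma extends the estimate behind [11, Lemma 3.7] to comparison points that differ between users.

**Lemma 3.8.** *For $w\in H$ and $w^i\in C^{(i)}$,*
$$\|x_n-w\|^2+\frac{\alpha_nE_n}2+2\alpha_n\sum_i\langle a_n^i,x_n^{(i)}-w^i\rangle\le\|x_{n-1}-w\|^2+2\sum_i\|w^i-w\|^2.$$

*Proof.* Expand $\|x_n^{(i-1)}-w\|^2=\|x_n^{(i)}-w+\alpha_ng_n^i\|^2$ and use
$$\langle g_n^i,x_n^{(i)}-w^i\rangle\ge\langle a_n^i,x_n^{(i)}-w^i\rangle,\qquad2\alpha_n\langle g_n^i,w^i-w\rangle\ge-\tfrac12\alpha_n^2\|g_n^i\|^2-2\|w^i-w\|^2.$$
Then sum over $i$. □

The next lemma is the counterpart of Lemma 3.4 and supplies the factor $\log\log n$.

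**Lemma 3.9.** *We have $\sum_nE_n/(n^2\alpha_n)<\infty$.*

*Proof.* Let $I_j:=\{2^j,\dots,2^{j+1}-1\}$ and $\ell_j:=\lambda_{2^j}$. Then $\lambda_n\asymp\ell_j$ on $I_j$, and $\sum_{I_j}\alpha_n\asymp\ell_j$. The condition $\Sigma<\infty$ becomes
$$\sum_{j\ge2}\frac1{\ell_j\log j}<\infty.\tag{3.12}$$
The terms are eventually nonincreasing, so $1/\ell_j\lesssim(\log j)/j$ for $j\ge2$.

Let $\bar E_j$, $\mathbf a_j$, $\mathbf x_j$, and $c_j$ be the means over $I_j$, with weights $\alpha_n$, of
$$E_n,\qquad(a_n^i)_{i\in I},\qquad(x_n^{(i)})_{i\in I},\qquad\sum_i\langle a_n^i,x_n^{(i)}\rangle,$$
respectively. We claim that all four sequences are bounded. Choose $\varepsilon>0$ such that the $A^{(i)}$ are bounded on the closed $\varepsilon$-ball about $x^*$. Monotonicity against the points of this ball gives
$$\varepsilon\|a_n^i\|\le\langle a_n^i,x_n^{(i)}-x^*\rangle+O(1).$$
Summing Lemma 3.8 over $I_j$ with $w=w^i=x^*$ now bounds the mean of $E_n+\sum_i\|a_n^i\|$, which proves the claim.

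Put $M_{jk}:=\langle\mathbf a_j,\mathbf x_k\rangle-c_j$. Monotonicity gives $M_{jk}+M_{kj}\le0$. For $j<k$ and $l\in I_k$, use Lemma 3.8 with $w=x_l$ and $w^i=x_l^{(i)}$, so that $\sum_i\|w^i-w\|^2\le K^2\alpha_lE_l$. Sum over $n\in I_j$ and take the weighted mean over $l$. Since $\alpha_{2^k}/\alpha_{2^j}\lesssim2^{-\rho(k-j)/2}$, we obtain
$$\bar E_j\le4M_{jk}+O\big(\ell_j^{-1}+2^{-\rho(k-j)/2}\big)\le2(M_{jk}-M_{kj})+O\big(\ell_j^{-1}+2^{-\rho(k-j)/2}\big).$$

Divide by $k-j$ and sum over $1\le j<k\le2N$. The number $M_{jk}$ is the inner product of the bounded vectors $(\mathbf a_j,-c_j)$ and $(\mathbf x_k,1)$. By (2.1),
$$(\log N)\sum_{j\le N}\bar E_j\le2\sum_{\substack{j,k\le2N\\j\ne k}}\frac{M_{jk}}{k-j}+O(\log^3N+N)=O(N).$$
Thus $\sum_{j\le N}\bar E_j\lesssim\sum_{2\le j\le N}1/\log j$ for $N\ge2$. Summation by parts against the eventually nonincreasing weights $1/\ell_j$, together with (3.12), gives $\sum\bar E_j/\ell_j<\infty$. Finally, $\sum_{n\in I_j}E_n/(n^2\alpha_n)\asymp\bar E_j/\ell_j$. □

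Let $x(\cdot)$ be piecewise affine with $x(t_n)=x_n$, and put $n(t):=n$ for $t\in(t_{n-1},t_n]$. For fixed $h>0$, let
$$\mathcal I_n(h):=\{l\le n:t_n-t_l\le h\}.$$
For large $n$, the weight $\sum\alpha_l$ of this set exceeds $h$, and it tends to $h$. For $l\in\mathcal I_n(h)$, Assumption 3.1 gives
$$n-l\le\frac h{\alpha_n}=\frac{hn}{\lambda_n},\qquad\frac{\alpha_l}{\alpha_n}=1+O(1/\lambda_n).\tag{3.13}$$

**Lemma 3.10.**

(i) *The limit $\gamma:=\lim\|G_n\|$ exists and is finite. In particular, $x(\cdot)$ is Lipschitz.*

(ii) *$\|x_n^{(i)}-x_n\|\to0$ for each $i$. In particular, all weak cluster points of $(x_n)$ lie in $C$.*

(iii) *If $\gamma>0$, then $\sum\alpha_n^2<\infty$.*

(iv) *For every $h>0$, $\lim_{t\to\infty}\|x(t)-x(t-h)\|$ exists.*

*Proof.* (i) Monotonicity gives $\sum_i\langle g_n^i-g_l^i,x_n^{(i)}-x_l^{(i)}\rangle\ge0$. Substitute
$$x_n^{(i)}-x_l^{(i)}=x_{n-1}-x_{l-1}-\alpha_l(G_n^i-G_l^i)-(\alpha_n-\alpha_l)G_n^i$$
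and use the identity
$$2\sum_i\langle g_n^i-g_l^i,G_n^i-G_l^i\rangle=\|G_n-G_l\|^2+\sum_i\|g_n^i-g_l^i\|^2.$$
Young's inequality and $\sum_i\|G_n^i\|^2\le K^2E_n/\alpha_n$ then give
$$\langle G_n-G_l,x_{n-1}-x_{l-1}\rangle\ge\frac{\alpha_l}2\|G_n-G_l\|^2+\frac{\alpha_l}4\sum_i\|g_n^i-g_l^i\|^2-K^2\frac{(\alpha_n-\alpha_l)^2}{\alpha_n\alpha_l}E_n.\tag{3.14}$$
Take $l=n-1$ and put $\Delta_n:=\sum_i\|g_n^i-g_{n-1}^i\|^2$. As $x_{n-1}-x_{n-2}=-\alpha_{n-1}G_{n-1}$, we get
$$\|G_n\|^2+\tfrac12\Delta_n\le\|G_{n-1}\|^2+O\big(E_n/(n^2\alpha_n)\big).$$
Lemma 3.9 yields (i), and also $\sum\Delta_n<\infty$.

(ii) Sum Lemma 3.8 over $\mathcal I_n(1)$ with $w=w^i=x^*$. The inner products are bounded below by monotonicity, so some $l\in\mathcal I_n(1)$ has $E_l=O(1)$. By (3.13),
$$\|g_n^i\|\le\|g_l^i\|+\Big((n-l)\sum_k\Delta_k\Big)^{1/2}=O(\alpha_n^{-1/2}).$$
Hence $\alpha_ng_n^i\to0$.

(iii) Fix $h>4\operatorname{diam}C^{(K)}/\gamma$. For large $n$, the weighted mean of $G_l$ over $\mathcal I_n(h)$ has norm at most $\gamma/4$, because the sum telescopes. Thus $\|G_n-G_l\|\ge\gamma/2$ for some $l\in\mathcal I_n(h)$. The Cauchy–Schwarz inequality and (3.13) give $\alpha_n\lesssim\sum_{k\in\mathcal I_n(h)}\Delta_k$. Multiply by $\alpha_n$ and sum over $n$. Each $\Delta_k$ receives total weight at most $h+1$, so $\sum\alpha_n^2<\infty$.

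(iv) If $\gamma=0$, the limit is zero. Otherwise, put $n=n(t)$ and $l=n(t-h)\in\mathcal I_n(h+1)$. By (i), (3.13), and (3.14),
$$\frac12\frac d{dt}\|x(t)-x(t-h)\|^2=-\langle G_n-G_l,x_{n-1}-x_{l-1}\rangle+O(\alpha_n)\lesssim\frac{E_n}{\lambda_n^2}+\alpha_n.$$
The right side is integrable in $t$ by Lemma 3.9 and (iii), so the limit exists. □

*Proof of Theorem 3.3.* By Lemma 3.10(ii), it suffices to prove $x_n\rightharpoonup x^*$.

(i) Put
$$f(t):=\|x(t)-x^*\|^2,\qquad d_n:=\sum_i\langle a_n^i-A^{(i)}x^*,x_n^{(i)}-x^*\rangle\ge0.$$
Lemma 3.10(ii) and the variational inequality give $\liminf_n\sum_i\langle A^{(i)}x^*,x_n^{(i)}-x^*\rangle\ge0$. So Lemma 3.8 yields $f(t_n)+2\alpha_nd_n\le f(t_{n-1})+o(\alpha_n)$. Since $f$ is Lipschitz,
$$f(t+1)+2\int_t^{t+1}d_{n(s)}\,ds\le f(t)+o(1).\tag{3.15}$$

For an integer $N\ge1$, let
$$b_N(t):=\frac1N\sum_{j=1}^Nx(t+j),\qquad V_N(t):=\frac1{2N^2}\sum_{j,k=1}^N\|x(t+j)-x(t+k)\|^2.$$
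By Lemma 3.10(iv), $V_N(t)$ has a limit $V_N$. The usual variance identities read
$$\frac1N\sum_{j=1}^Nf(t+j)=V_N(t)+\|b_N(t)-x^*\|^2,$$
$$V_{2N}(t-N)=\tfrac12\big(V_N(t-N)+V_N(t)\big)+\tfrac14\|b_N(t-N)-b_N(t)\|^2.$$
In particular, $V_{2N}\ge V_N$. For fixed $N$, (3.15) gives
$$f(t)-f(t+1)\le\frac1N\sum_{j=1}^N\big(f(t-N+j)-f(t+j)\big)+o(1).$$
The two identities therefore imply
$$\limsup_{t\to\infty}\big(f(t)-f(t+1)\big)\le4\operatorname{diam}C^{(K)}\sqrt{V_{2N}-V_N}.$$
The sequence $(V_{2^j})$ is nondecreasing and bounded, so the right side tends to zero along $N=2^j$. By (3.15), $\int_t^{t+1}d_{n(s)}\,ds\to0$.

We can thus choose $s_n\ge t_n$ with $s_n-t_n\to0$ and $d_{n(s_n)}\to0$. If $A^{(i)}$ has property (P), every weak cluster point of $(x^{(i)}_{n(s_n)})$ equals $x^*$. Lemma 3.10(i) and (ii) give $\|x_n-x^{(i)}_{n(s_n)}\|\to0$. Hence $x_n\rightharpoonup x^*$.

(ii) Here $\gamma=0$ by Lemma 3.10(iii). Suppose $x_{n_k}\rightharpoonup\bar x$, so that $\bar x\in C$. Fix $w\in C$ and $h>0$. Lemma 3.8 and monotonicity give
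$$2\sum_{l\in\mathcal I_{n_k}(h)}\alpha_l\sum_i\langle A^{(i)}w,x_l^{(i)}-w\rangle\le(\operatorname{diam}C^{(K)})^2.$$
All the points $x_l^{(i)}$ in this sum are within $o(1)$ of $x_{n_k}$. Thus the left side tends to $2h\langle\sum_iA^{(i)}w,\bar x-w\rangle$. Letting $h\to\infty$ and using Proposition 2.1(i), we obtain $\bar x=x^*$. □

## 4. Application to step sizes in network resource allocation

The step sizes proposed in [11] are now completely classified for Problem 1.1.

**Corollary 4.1.** *Let $\alpha_n=(n+1)^{-\rho}$ with $0<\rho\le1$. The iterates converge weakly for all instances and initial points if and only if $\rho\le1/2$. They do so for all affine instances and initial points if and only if $\rho<1$.*

The affine threshold lies strictly above the harmonic step size.

**Corollary 4.2.** *Let $(\alpha_n)\subset(0,1]$ be nonincreasing, and let $q\ge0$. Suppose that, for all large $n$,*
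$$\alpha_n=\frac{(\log n)(\log\log\log n)^q}{n}.$$
*The iterates converge weakly for all affine instances and initial points if and only if $q>1$.*

Both corollaries follow from Theorems 3.2 and 3.3 by the integral test. For utility maximization, Subsection 2.2 and Theorem 3.3(i) give the following.

**Corollary 4.3.** *In Problem 1.1, let $A^{(i)}=-\nabla\mathcal U^{(i)}$, where the $\mathcal U^{(i)}$ are strictly concave and continuously Fréchet differentiable. If Assumption 3.1 holds and $\Sigma<\infty$, every user's iterates converge weakly to the maximizer of $\sum_i\mathcal U^{(i)}$ over $C$.*

The operators in our counterexamples are not gradients, and we do not claim that $\Sigma<\infty$ is necessary in Corollary 4.3.

## 5. Conclusion

Strict monotonicity does not make the averages in the unicast algorithm redundant, even with two users and affine operators. For regular step sizes, they can be dropped on all instances exactly when $\sum\alpha_n^2=\infty$, and on all affine instances exactly when $\sum1/(n^2\alpha_n\log\log n)<\infty$. The counterexamples are infinite-dimensional and depend on the step sequence. Step sizes outside Assumption 3.1 are not classified here.
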